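\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage[ruled, lined, linesnumbered]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\clip}{clip}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Mesh-Independent Rank Bounds for Implicit Low-Rank Methods with Soft Truncation for Uniformly Parabolic Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

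\begin{abstract}
We prove that soft thresholding of singular values controls the rank in implicit time stepping for stiff advection-diffusion equations. The equations are uniformly parabolic, may contain mixed derivatives, and have Lipschitz diffusion coefficients. They are discretized on a periodic box by finite differences or the Fourier--Galerkin method. Each time step is a Radau IIA step with any number of stages, followed by soft thresholding at a fixed level $\alpha$.

Suppose that the local errors, including those of the implicit solver, are $\mathcal O(\alpha)$, and that the exact solution stays within distance $\alpha$ of rank $r$. For step size $h$, the numerical rank is then $\mathcal O(r\log^3(1/h))$ at every step and $\mathcal O(r\log(1/h))$ on average. The constants and the admissible step size are independent of the mesh. The result holds for matrices and for each rank of the Tucker, tensor train and hierarchical formats, with polynomial dependence on the dimension. For strictly contractive schemes it is uniform in the final time, and the bound falls again when the rank of the solution falls. For linear problems in two dimensions with low-rank data and Lipschitz velocity, we also bound the ranks inside an implicit solver.

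Hard truncation admits no such bound: for a forced heat equation whose solution has rank at most one, it can produce rank of order $h^{-1/3}$. Further examples show that one logarithm is unavoidable for our scheme, that dissipativity alone is insufficient, and that the threshold cannot be chosen afresh from a tolerance at each step.
\end{abstract}

\section{Introduction}\label{sec:introduction}

We study the ranks produced by implicit low-rank methods for stiff matrix and tensor differential equations
\begin{equation}\label{eq:model}
    \frac{d}{dt}X(t)=F(X(t),t),\qquad F(X,t)=-\nabla^\top a(t)\nabla X+R(X,t),\qquad X(t)\in\mathbb R^{m_1\times\dots\times m_d}.
\end{equation}
Here $\nabla$ is a discrete gradient, $a(t)$ is a variable anisotropic diffusion coefficient, and $R$ collects advection, reaction and source terms. The Lipschitz constant of $F$ grows without bound under mesh refinement. A rank-adaptive method for \eqref{eq:model} should be accurate, and its ranks should not be much larger than the solution requires. Both properties should hold uniformly in the mesh.

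The dynamical low-rank approximation \cite{KL} fixes the rank and incurs a modeling error, which also enters the analysis of the basis update and Galerkin (BUG) method \cite{CKL}. Implicit step truncation \cite{RV} and the merge-BUG (mBUG) method \cite{AC} avoid this error, and mesh-independent error bounds for implicit step truncation are proved in \cite{HY}. These error bounds do not limit the rank. The truncation tolerance must be of the size of the local error, while the accumulated error is larger by a factor $1/h$, where $h$ is the time step. The accumulated error can therefore carry many singular values that survive truncation.

Li, Jiang and Cheng \cite{LJC} combined mBUG with spectral deferred correction (SDC), and pointed out how difficult it is to show that the numerical rank follows the rank of the solution. In their experiments with rotation and weak anisotropic diffusion, soft truncation did so markedly better than the truncated singular value decomposition (SVD). That observation is the starting point of the present work.

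The closest rank estimates concern methods designed for the purpose. Bachmayr and Faldum \cite{BF} obtain near-optimal ranks for parabolic problems with an adaptive space-time method. Bachmayr, Dolbeault and Sachsenmaier \cite{BDS} use soft thresholding inside fixed-point iterations, following \cite{BS}. They treat Schr\"odinger equations with bounded potentials and describe modifications for parabolic problems. Their bound carries a factor $h^{-3}$, so the method is intended for long subintervals; see \cite{BJSV} for tensors. For explicit step truncation with Lipschitz $F$, Dolbeault, Sachsenmaier and Zoccolan \cite{DSZ} obtain a factor $h^{-1}$ and show that it is necessary in their setting.

We consider the plain scheme that takes one implicit step and then soft thresholds at a fixed level $\alpha$, of the size of the local error. Suppose that $a$ is uniformly elliptic and Lipschitz in space, in the sense of \eqref{eq:A1} below, and that the solution stays within distance $\alpha$ of rank $r$. Theorem~\ref{thm:main} then gives
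\[
    \rank X_n\le C\,r\log^3(1/h)\qquad\text{at every step},
\]
with $C$ independent of the mesh, of $h$ and of $\alpha$. On average over the steps one logarithm suffices. No gap between singular values, no smallness of the mixed derivative terms and no bound on a modeling error is assumed. To our knowledge, this is the first rank bound for time stepping applied to \eqref{eq:model} that is uniform in the mesh and loses no power of $h$.

As in the rank plots of \cite{LJC}, the solution is measured at the local tolerance, whereas \cite{DSZ} measures it at the larger global error. For exponentially decaying singular values both reference ranks are logarithmic in $1/h$, and our bound replaces a power of $1/h$ by a power of $\log(1/h)$. For algebraic decay the two reference ranks differ by a power of $h$.

The proof has three parts. First, the error obeys the thresholded scheme itself, up to a forcing of size about $\alpha\sqrt{r\log(1/h)}$. Second, a maximal regularity estimate survives truncation, and shows that the stiff operator moves the error by only a logarithmic multiple of this forcing in one step. Third, each singular value of the error behaves like a queue that is served at rate $\alpha$, so few of them can be nonzero at the same time.

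Section~\ref{sec:background} collects facts on soft thresholding and Radau methods. Section~\ref{sec:method} contains the scheme, the rank theorem and an implicit solver with controlled ranks. Section~\ref{sec:examples} gives counterexamples to stronger statements, and Section~\ref{sec:conclusions} lists what remains open.

\section{Background review}\label{sec:background}

Section~\ref{sec:notation} fixes the tensor notation and recalls the properties of soft thresholding. Section~\ref{sec:radau} recalls the energy inequalities for the time discretization.

\subsection{Notations and preliminaries}\label{sec:notation}

Let $\mathcal H=\mathbb R^{m_1\times\dots\times m_d}$, $d\ge2$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm of any array, $\|\cdot\|_{\rm op}$ for operator norms, and $[A,B]=AB-BA$. Grid functions are scaled so that $\|\cdot\|$ is the discrete $L^2$ norm.

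A low-rank format is given by distinct nonempty proper subsets $e_1,\dots,e_q$ of $\{1,\dots,d\}$, any two of which are nested or disjoint. Then $q\le 2d-2$. This includes the Tucker, tensor train and hierarchical formats. For matrices, $d=2$ and $q=1$. Let $\sigma^\nu(X)$ be the nonincreasing vector of singular values of the matricization of $X$ with row indices $e_\nu$, let $\rank_\nu X$ be its rank, and put $\rank X=\max_\nu\rank_\nu X$.

Fix $\alpha>0$. The operator $\cS_\nu$ replaces each singular value $\sigma$ of this matricization by $(\sigma-\alpha)_+$. The removed part $\cC_\nu(X)=X-\cS_\nu(X)$ has singular values $\min(\sigma,\alpha)$. Following \cite{BS}, we set $\cS=\cS_q\circ\dots\circ\cS_1$. We measure the rank at level $\alpha$ by
\[
    \rho_\nu(X)=\frac{\|\cC_\nu(X)\|^2}{\alpha^2}=\sum_i\min\Big(1,\frac{\sigma^\nu_i(X)^2}{\alpha^2}\Big),\qquad \rho(X)=\max_\nu\rho_\nu(X).
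\]
Clearly $\rank_\nu\cS_\nu(X)\le\rho_\nu(X)$. If $X$ is within $\alpha\sqrt r$ of a tensor of rank $r$, then $\rho(X)\le2r$.

The map $\cC_\nu$ is the projection onto a spectral norm ball, so $\cC_\nu$ and $\cS_\nu$ are nonexpansive. The map $\sigma^\nu$ is nonexpansive by Mirsky's inequality. Moreover,
\begin{equation}\label{eq:monotone}
    \sigma^{\nu'}(\cS_\nu(X))\le\sigma^{\nu'}(X)\ \text{ componentwise},\qquad \|B\,\cS_\nu(X)\|\le\|BX\|,
\end{equation}
for all $\nu,\nu'$ and every matrix $B$ acting on a single index. Indeed, $\cS_\nu(X)$ is obtained from $X$ by a contraction acting on the indices in $e_\nu$, and also by a contraction acting on the complementary indices. One of these two index sets lies inside $e_{\nu'}$ or its complement, which gives the first inequality. One of them avoids the index of $B$, which gives the second. The first inequality is from \cite{BS}. The second is used for the truncated SVD in \cite[Lemma 4.1]{HY}.

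\subsection{Radau IIA methods}\label{sec:radau}

Let $(\sA,b,c)$ be the $s$-stage Radau IIA method, $t_n=nh$ and $t_{n,i}=t_{n-1}+c_ih$. The case $s=1$ is the implicit Euler method. One step from $X$ is $\Phi_n(X)=V_s$, where
\begin{equation}\label{eq:stages}
    V_i=X+h\sum_{j=1}^s\sA_{ij}F(V_j,t_{n,j}),\qquad i=1,\dots,s.
\end{equation}
We use the following facts \cite[Sections IV.5, IV.12 and IV.14]{HW}. The method is a collocation method, $b_i=\sA_{si}>0$, and the matrix $(b_i\sA_{ij}+b_j\sA_{ji}-b_ib_j)$ is positive semidefinite. The matrix $\sA$ is invertible, and there are $\omega_i>0$ with
\begin{equation}\label{eq:coercive}
    \sum_{i,j}\omega_i(\sA^{-1})_{ij}x_ix_j\ge\sum_ix_i^2\qquad(x\in\mathbb R^s).
\end{equation}
Put $v=\sA^{-1}(1,\dots,1)^\top$. Let $(\cdot,\cdot)$ be a symmetric positive semidefinite form with seminorm $|\cdot|$, and suppose that $U_i=Y+h\sum_j\sA_{ij}K_j$. Then
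\begin{equation}\label{eq:RK}
    |U_s|^2\le|Y|^2+2h\sum_ib_i(K_i,U_i),\qquad
    \sum_i|U_i|^2\le C|Y|^2+2h\sum_i\omega_i(K_i,U_i).
\end{equation}
The first inequality is algebraic stability. For the second, pair $hK_i=\sum_j(\sA^{-1})_{ij}U_j-v_iY$ with $\omega_iU_i$, and use \eqref{eq:coercive} and Young's inequality.

\section{Numerical method}\label{sec:method}

The scheme is stated in Section~\ref{sec:scheme} and analyzed in Section~\ref{sec:analysis}. Section~\ref{sec:solver} treats the implicit stage equations in the linear matrix case.

\subsection{The soft truncation scheme}\label{sec:scheme}

Given an approximation $Z_0$ of the initial value, we set $X_0=\cS(Z_0)$ and apply Algorithm~\ref{alg:soft} for $n=1,\dots,N$. Any solver may be used in the first line, and its error is part of the estimates. In \cite{LJC} the threshold is recomputed from a tolerance at each truncation. Here it is fixed, for the reason given in Example~\ref{ex:tolerance}.

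\begin{algorithm}[htbp]
    \caption{Implicit step with soft truncation}\label{alg:soft}
    \SetKwInput{KwPara}{Parameters}
    \KwIn{$X_{n-1}$ in low-rank form}
    \KwOut{$X_n$ in low-rank form}
    \KwPara{time step $h$, number of stages $s$, threshold $\alpha$}
    Compute an approximation $Z_n$ of $\Phi_n(X_{n-1})$.

    Return $X_n=\cS(Z_n)$.
\end{algorithm}

\subsection{Theoretical analysis}\label{sec:analysis}

Let $D_k$ be a real normal matrix acting on the $k$-th index, and put
\[
    \nabla X=(D_1X,\dots,D_dX)\in\mathcal H^d,\qquad\Lambda_k=D_k^\top D_k,\qquad\Lambda=\nabla^\top\nabla=\sum_k\Lambda_k .
\]
Operators on $\mathcal H$ act componentwise on $\mathcal H^d$. All the operators $D_k$ and $D_l^\top$ commute. We assume that there are $a_0,L>0$ such that, for all $t$ and $k$, the linear map $a=a(t)$ on $\mathcal H^d$ and the term $R$ satisfy
\begin{gather}
    \langle a\xi,\xi\rangle\ge a_0\|\xi\|^2,\qquad \|a\|_{\rm op},\ \|[D_k,a]\|_{\rm op},\ \|[D_k^\top,a]\|_{\rm op}\le L,\label{eq:A1}\\
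    \|R(X,t)-R(Y,t)\|\le L\big(\|\nabla(X-Y)\|+\|X-Y\|\big).\label{eq:A2}
\end{gather}
No bound on $D_k$ is assumed. In this subsection, $C$ and $h_0$ depend only on $a_0$, $L$ and $s$.

These assumptions hold uniformly in the mesh for
\[
    u_t=\operatorname{div}(a(x,t)\operatorname{grad}u)+\mathbf v(x,t)\cdot\operatorname{grad}u+f(u,x,t)
\]
on a periodic box, if the matrix $a$ is bounded, uniformly elliptic and Lipschitz in $x$, the velocity $\mathbf v$ is bounded, and $f$ is Lipschitz in $u$. For forward differences, the commutators in \eqref{eq:A1} are shifts multiplied by difference quotients of $a$. For the Fourier--Galerkin method with projection $\Pi$, they are $\pm\Pi(\partial_ka)\Pi$.

By \eqref{eq:A1} and \eqref{eq:A2}, $F$ has one-sided Lipschitz constant at most $L+L^2/(4a_0)$. In view of \eqref{eq:coercive}, the map $(V_i)\mapsto\big(\omega_i(\sum_j(\sA^{-1})_{ij}V_j-hF(V_i,t_{n,i}))\big)$ is strongly monotone with constant $1/2$ for $h\le h_0$. We take $h_0\le1/2$. Hence \eqref{eq:stages} is uniquely solvable. If $X$ is replaced by $X+\Delta_i$ in the $i$-th equation, the new stages $\widetilde V_i$ satisfy
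\begin{equation}\label{eq:perturb}
    \max_i\|\widetilde V_i-V_i\|\le C\max_i\|\Delta_i\|.
\end{equation}
In particular, the solver error is controlled by the stage residuals. We fix $\mu\in\mathbb R$ with
\begin{equation}\label{eq:mu}
    \|\Phi_n(X)-\Phi_n(Y)\|\le e^{\mu h}\|X-Y\|\qquad\text{for all }n,X,Y.
\end{equation}
By \eqref{eq:RK} and \eqref{eq:perturb}, we can always take $\mu=C$. If $F$ is dissipative we can take $\mu=0$.

Throughout, we write
\[
    \ell=1+\lceil\log_2(1/h)\rceil,\qquad P=2^{\ell-1},\qquad\text{so that }1\le Ph<2.
\]

The first lemma says that adding a low-rank tensor, however large, has little effect on the part removed by soft thresholding. Its logarithm resembles the one in Anderson's orthogonality catastrophe \cite{GKM}.

\begin{lemma}[Low-rank perturbations]\label{lem:clip}
    For all $E,W\in\mathcal H$ and all $\nu$,
    \[
        \|\cC_\nu(E+W)-\cC_\nu(E)\|\le5\sqrt\ell\,\|\cC_\nu(W)\|+2h\|E\|.
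    \]
\end{lemma}

\begin{proof}
    We pass to the matricization, drop $\nu$, and scale so that $\alpha=1$. Let $Y$ be the part of the SVD of $W$ with singular values above $1$, and let $r=\rank Y$. Then $\|\cC(W)\|^2=r+\|W-Y\|^2$. Consider the symmetric matrices
    \[
        A=\begin{pmatrix}0&E\\E^\top&0\end{pmatrix},\qquad B=\begin{pmatrix}0&E+Y\\(E+Y)^\top&0\end{pmatrix},
    \]
    with eigenvalues $x_i$ and $y_j$. Let $p_{ij}$ be the squared inner products of their orthonormal eigenvectors. Then $\sum_jp_{ij}=1$, and for every function $g$,
    \begin{equation}\label{eq:double}
        \|g(A)-g(B)\|^2=\sum_{i,j}p_{ij}|g(x_i)-g(y_j)|^2.
    \end{equation}
    For the odd function $\clip(x)=\max(-1,\min(1,x))$, the left side is $2\|\cC(E+Y)-\cC(E)\|^2$.

    For $t>0$ let $g_t(x)=t/(x-\mathrm it)$. Its values lie on a circle of diameter $1$, so $g_t(A)-g_t(B)$ has operator norm at most $1$. By the resolvent identity its rank is at most $2r$. Hence
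    \begin{equation}\label{eq:resolvent}
        \|g_t(A)-g_t(B)\|^2\le2r.
    \end{equation}
    We claim that if $\min(|x|,|y|)\le P$, then
    \begin{equation}\label{eq:scalar}
        |\clip(x)-\clip(y)|^2\le24\sum_{t\in\{1,2,4,\dots,P\}}|g_t(x)-g_t(y)|^2.
    \end{equation}
    Assume $|x|\le|y|$, and note that
    \[
        |g_t(x)-g_t(y)|=\frac{t|x-y|}{\sqrt{(x^2+t^2)(y^2+t^2)}}=\big|\sin\big(\arctan(x/t)-\arctan(y/t)\big)\big|.
    \]
    If $|x|\le1$, take $t=1$ and put $z=|x-y|$. Since $\sqrt{1+y^2}\le\sqrt2+z$, this quantity is at least $z/(2+\sqrt2z)\ge\min(z,2)/(2+2\sqrt2)$, which gives \eqref{eq:scalar}. If $|x|>1$ and $xy>0$, the left side of \eqref{eq:scalar} vanishes. If $|x|>1$ and $xy<0$, take the dyadic $t$ with $t/2<|x|\le t$. The angle then has modulus between $\pi/4$ and $3\pi/4$, so the right side is at least $12$, while the left side is $4$.

    For $|x_i|>P$ we use $|\clip(x_i)-\clip(y_j)|^2\le4\le4h^2x_i^2$ instead. Combining this with \eqref{eq:double}--\eqref{eq:scalar} gives
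    \[
        \|\cC(E+Y)-\cC(E)\|^2\le24\ell r+4h^2\|E\|^2.
    \]
    Finally, $\cC$ is nonexpansive and $\sqrt{24\ell r}+\|W-Y\|\le\sqrt{24\ell+1}\,\|\cC(W)\|$.
\end{proof}

We prove the pointwise and the averaged estimates together. Fix an index $n_*\le N$ and a rate $\gamma\in[0,1]$. For a sequence $(u_n)_{n\le n_*}$ that vanishes for $n<0$, let $(\tn{u},\kappa)$ denote either of the pairs
\begin{equation}\label{eq:norms}
    \Big(\max_{n\le n_*}e^{-\gamma(t_{n_*}-t_n)}\|u_n\|,\ \sqrt\ell\Big)\qquad\text{or}\qquad\Big(\big(\textstyle\sum_{n\le n_*}\|u_n\|^2\big)^{1/2},\ 1\Big).
\end{equation}
Delaying a sequence by at most $P$ steps increases either norm by at most the factor $e^2$. For nonnegative scalar sequences, $\tn{\sqrt{xy}}^2\le\tn x\,\tn y$.

The next lemma concerns Lindley's queueing recursion \cite{Lin}. Its averaged form uses the same accounting as the Frequent Directions sketch \cite{Lib}.

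\begin{lemma}[Queue estimate]\label{lem:queue}
    Let $\sigma_n,\xi_n\in[0,\infty)^m$ vanish for $n\le0$ and satisfy $\sigma_n\le(\sigma_{n-1}-\alpha)_++\xi_n$ componentwise. Then $\zeta_n=\min(\sigma_n,\alpha)$ satisfies
    \[
        \tn\zeta\le C\big(\kappa\tn\xi+h\tn\sigma\big).
    \]
\end{lemma}

\begin{proof}
    All products and inequalities are componentwise. Put $x_n=(\sigma_n-\alpha)_+$. Multiplying $x_n+\zeta_n\le x_{n-1}+\xi_n$ by $\zeta_n$ gives $\alpha x_n+\zeta_n^2\le\alpha x_{n-1}+\zeta_n\xi_n$. Summing over $n$ and the components gives $\tn\zeta\le\tn\xi$ for the second norm.

    For the first norm, fix a component. Let $p$ be the smallest number in $\{1,\dots,P\}$ with $\sigma_{n-p}\le\alpha$. Iterating the recursion gives
    \[
        p\,\zeta_n\le\sigma_n+(p-1)\alpha\le\xi_n+\dots+\xi_{n-p+1}.
    \]
    If there is no such $p$, it gives $P\zeta_n\le P\alpha\le\sigma_{n-P}+\xi_n+\dots+\xi_{n-P+1}$. Let $\bar\xi_l$ be the mean of $\xi_n,\dots,\xi_{n-2^l+1}$. In both cases
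    \[
        \zeta_n\le2\max_{0\le l<\ell}\bar\xi_l+h\sigma_{n-P}.
    \]
    Bounding the maximum by $(\sum_l\bar\xi_l^{\,2})^{1/2}$, we obtain
    $\|\zeta_n\|\le2\sqrt\ell\max_{n-P<j\le n}\|\xi_j\|+h\|\sigma_{n-P}\|$.
\end{proof}

To deal with the stiff term, we need energies that truncation cannot increase. For $M>0$ put
\[
    \cW_M=\sum_{k=1}^d\Lambda_k^2(M+\Lambda_k)^{-1},\qquad\cW_0=\Lambda,\qquad|U|_M^2=\langle\cW_MU,U\rangle.
\]
Each summand acts on a single index, so \eqref{eq:monotone} gives
\begin{equation}\label{eq:energydecrease}
    |\cS(U)|_M\le|U|_M\qquad(M\ge0).
\end{equation}
For $M=0$, the following lemma is a discrete form of the classical $H^2$ energy estimate.

\begin{lemma}[Weighted coercivity]\label{lem:garding}
    Assume \eqref{eq:A1}. For all $M\ge0$ and $U,H\in\mathcal H$,
    \[
        2\langle-\nabla^\top a\nabla U+H,\cW_MU\rangle\le-\frac{a_0}2\langle\Lambda\cW_MU,U\rangle+C\big(d\|\nabla U\|^2+\|H\|^2\big).
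    \]
\end{lemma}

\begin{proof}
    By continuity we may assume $M>0$. Fix $k$ and write $D=D_k$, $Q=(M+\Lambda_k)^{-1}$. With $B_1=D(I-MQ)$ and $B_2=\sqrt M(I-MQ)$ we have $\Lambda_k^2Q=B_1^\top B_1+B_2^\top B_2$. Normality gives
    \[
        \|Q\|_{\rm op}\le M^{-1},\qquad\|DQ\|_{\rm op}=\|QD^\top\|_{\rm op}\le(2\sqrt M)^{-1},\qquad\|DQD^\top\|_{\rm op}\le1.
    \]
    From $[Q,a]=-Q\big(D^\top[D,a]+[D^\top,a]D\big)Q$ we get $\|[Q,a]\|_{\rm op}\le LM^{-3/2}$ and $\|D[Q,a]\|_{\rm op}\le5L/(4M)$. Since $[B_1,a]=[D,a](I-MQ)-MD[Q,a]$, it follows that $\|[B_1,a]\|_{\rm op}\le9L/4$. Likewise $\|[B_2,a]\|_{\rm op}\le L$. For $B\in\{B_1,B_2\}$ and $\xi=\nabla U$, therefore,
    \[
        2\langle a\xi,B^\top B\xi\rangle=2\langle aB\xi,B\xi\rangle+2\langle[B,a]\xi,B\xi\rangle\ge a_0\|B\xi\|^2-C\|\xi\|^2.
    \]
    We sum over $B$ and $k$ and use that $\cW_M$ commutes with $\nabla$. This yields
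    \[
        2\langle\nabla^\top a\nabla U,\cW_MU\rangle\ge a_0\langle\Lambda\cW_MU,U\rangle-Cd\|\nabla U\|^2.
    \]
    The operators $0\le\cW_M\le\Lambda$ commute, so $\|\cW_MU\|^2\le\langle\Lambda\cW_MU,U\rangle$. Young's inequality applied to $2\langle H,\cW_MU\rangle$ finishes the proof.
\end{proof}

We compare the scheme with an arbitrary reference sequence $W_0,\dots,W_N\in\mathcal H$. It may be the exact solution, the full-rank numerical solution, or a low-rank approximation of either. Define
\[
    \delta_0=Z_0-W_0,\qquad\delta_n=\big(Z_n-\Phi_n(X_{n-1})\big)-\big(W_n-\Phi_n(W_{n-1})\big),\qquad r_n=\rho(W_n)+\frac{\|\delta_n\|^2}{\alpha^2}.
\]
Thus $\delta_n$ is the solver error minus the local error of the reference sequence.

\begin{theorem}[Rank control]\label{thm:main}
    Assume \eqref{eq:A1} and \eqref{eq:A2}. Let $h\le h_0$, $\alpha>0$ and $\gamma\in[0,1]$, let $\mu$ satisfy \eqref{eq:mu}, and put $\tau=h\sum_{j=0}^Ne^{(\mu+\gamma)t_j}$. For every reference sequence, all $n\le N$ and all $\nu$, Algorithm~\ref{alg:soft} satisfies
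    \begin{align}
        \|X_n-W_n\|&\le2d\,\alpha\sum_{j=0}^ne^{\mu(t_n-t_j)}\sqrt{r_j},\label{eq:error}\\
        \rank X_n&\le Cd^7(1+\tau)^2\,\ell^3\max_{0\le j\le n}e^{-2\gamma(t_n-t_j)}r_j,\label{eq:pointwise}\\
        \sum_{j=0}^n\rank_\nu X_j&\le Cd^7(1+\tau)^2\,\ell\sum_{j=0}^nr_j.\label{eq:average}
    \end{align}
    The constants $C$ and $h_0$ depend only on $a_0$, $L$ and $s$.
\end{theorem}

\begin{proof}
    Put $E_n=X_n-W_n$ and $\eta_n=\alpha\sqrt{r_n}$. For $n\ge1$, let $U_{n,i}$ be the $i$-th stage of the exact step \eqref{eq:stages} from $X_{n-1}$, minus that of the exact step from $W_{n-1}$. Let $F_{n,i}$ be the corresponding difference of the values of $F$. We set $U_{n,i}=F_{n,i}=0$ for $n\le0$, and all sequences vanish for $n<0$. Then
    \[
        U_{n,i}=E_{n-1}+h\sum_j\sA_{ij}F_{n,j},\qquad Z_n=W_n+U_{n,s}+\delta_n.
    \]
    Define $x_n,y_n\ge0$ by
    \[
        x_n^2=h^2\sum_i\|\Lambda U_{n,i}\|^2,\qquad y_n^2=h^2\sum_i\|U_{n,i}\|^2,\qquad\text{so that}\quad h^2\sum_i\|\nabla U_{n,i}\|^2\le x_ny_n.
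    \]

    \emph{Step 1: the error.}
    For every $V$ we have $\|\cS_\nu(V)-W_n\|\le\|V-W_n\|+\|\cC_\nu(W_n)\|$. Hence $\|E_n\|\le e^{\mu h}\|E_{n-1}\|+(q+1)\eta_n$, which proves \eqref{eq:error}. This convolution bound gives $h\tn E\le2d\tau\tn\eta$ in both norms. By \eqref{eq:perturb}, $y_n\le Ch\|E_{n-1}\|$, so
    \begin{equation}\label{eq:y}
        \tn y\le Cd\tau\tn\eta.
    \end{equation}

    \emph{Step 2: the error obeys the thresholded scheme.}
    We threshold $Z_n$ and $U_{n,s}$ side by side. Put
    \[
        Z_n^0=Z_n,\quad Z_n^\nu=\cS_\nu(Z_n^{\nu-1}),\qquad Y_n^0=U_{n,s},\quad Y_n^\nu=\cS_\nu(Y_n^{\nu-1}),\qquad Y_n=Y_n^q.
    \]
    Compare both $\cS_\nu$ and $\cC_\nu$ at $Z_n^{\nu-1}$ with their values at $W_n+Y_n^{\nu-1}$, and then apply Lemma~\ref{lem:clip} with $h\|Y_n^{\nu-1}\|\le y_n$. This shows that
    $\|Z_n^\nu-W_n-Y_n^\nu\|$ and $\|\cC_\nu(Z_n^{\nu-1})-\cC_\nu(Y_n^{\nu-1})\|$ are both at most
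    \[
        \|Z_n^{\nu-1}-W_n-Y_n^{\nu-1}\|+5\sqrt\ell\,\eta_n+2y_n.
    \]
    Put $f_n=E_n-Y_n$ and $g_n=6q\sqrt\ell\,\eta_n+2qy_n$. Induction on $\nu$ and \eqref{eq:y} give
    \begin{equation}\label{eq:g}
        \|f_n\|\le g_n,\qquad\|\cC_\nu(Z_n^{\nu-1})\|\le\|\cC_\nu(Y_n^{\nu-1})\|+g_n,\qquad\tn g\le Cd^2(1+\tau)\sqrt\ell\,\tn\eta.
    \end{equation}

    \emph{Step 3: maximal regularity.}
    We have $U_{n,i}=Y_{n-1}+h\sum_j\sA_{ij}K_{n,j}$ with $K_{n,j}=F_{n,j}+v_jf_{n-1}/h$. By \eqref{eq:A2}, $K_{n,j}=-\nabla^\top a(t_{n,j})\nabla U_{n,j}+H_{n,j}$, where
    \[
        h^2\sum_j\big(d\|\nabla U_{n,j}\|^2+\|H_{n,j}\|^2\big)\le Cz_n^2,\qquad z_n^2:=g_{n-1}^2+d\,x_ny_n+y_n^2.
    \]
    Apply \eqref{eq:RK} with the seminorm $|\cdot|_M$, and use Lemma~\ref{lem:garding}. Since $|Y_{n-1}|_M\le|U_{n-1,s}|_M$ by \eqref{eq:energydecrease}, we obtain for every $M\ge0$
    \begin{align}
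        |U_{n,s}|_M^2+\frac{a_0h}2\sum_ib_i\langle\Lambda\cW_MU_{n,i},U_{n,i}\rangle&\le|U_{n-1,s}|_M^2+Cz_n^2/h,\label{eq:E1}\\
        \sum_i\Big(|U_{n,i}|_M^2+h\langle\Lambda\cW_MU_{n,i},U_{n,i}\rangle\Big)&\le C\big(|U_{n-1,s}|_M^2+z_n^2/h\big).\label{eq:E2}
    \end{align}
    Summing \eqref{eq:E1} with $M=0$ gives $\tn x\le C\tn z$ for the second norm in \eqref{eq:norms}.

    For the first norm, we let $M$ depend on the distance to the current step. Put $\beta=\min(1,a_0b_s/2)$ and, for integers $p\ge0$,
    \[
        \varphi_p(\lambda)=\frac{\lambda^2}{1+\beta ph\lambda},\qquad\mathcal E_p(U)=h^2\sum_k\langle\varphi_p(\Lambda_k)U,U\rangle.
    \]
    For $p\ge1$ and $M=1/(\beta ph)$ we have $\mathcal E_p(U)=h^2M|U|_M^2$ and $\varphi_{p-1}(\lambda)\le(1+\beta h\lambda)\varphi_p(\lambda)$. Multiply \eqref{eq:E1} and \eqref{eq:E2} by $h^2M$, with $p=1$ in the latter, and use $\Lambda\varphi_p(\Lambda_k)\ge\Lambda_k\varphi_p(\Lambda_k)$. The result is
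    \[
        \mathcal E_{p-1}(U_{n,s})\le\mathcal E_p(U_{n-1,s})+\frac Cp z_n^2,\qquad
        \sum_i\mathcal E_0(U_{n,i})\le C\big(\mathcal E_1(U_{n-1,s})+z_n^2\big).
    \]
    We use the second inequality at step $n$, and then the first at step $n-p+1$ for $p=2,\dots,P$. At the two ends of this chain,
    \[
        h^2\|\Lambda U\|^2\le d\,\mathcal E_0(U),\qquad\mathcal E_P(U_{n-P,s})\le\beta^{-1}h^2\|\nabla U_{n-P,s}\|^2\le Cz_{n-P}^2.
    \]
    Therefore
    \[
        x_n^2\le Cd\Big(z_{n-P}^2+\sum_{p=1}^P\frac{z_{n-p+1}^2}p\Big)\le Cd\,\ell\max_{n-P\le j\le n}z_j^2.
    \]

    In both norms we have now shown that $\tn x^2\le Cd\kappa^2\big(\tn g^2+d\tn x\,\tn y+\tn y^2\big)$. Young's inequality, \eqref{eq:y}, \eqref{eq:g} and $\kappa\le\sqrt\ell$ give
    \[
        \tn x\le C\big(\sqrt d\,\kappa\tn g+d^2\kappa^2\tn y\big)\le Cd^3(1+\tau)\kappa\sqrt\ell\,\tn\eta.
    \]
    By \eqref{eq:A1} and the identity $\sum_k\|D_k^\top\nabla U\|^2=\|\Lambda U\|^2$,
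    \begin{equation}\label{eq:upper}
        \|\nabla^\top a\nabla U\|\le\sum_k\|D_k^\top a\nabla U\|\le L\big(\sqrt d\,\|\Lambda U\|+d\|\nabla U\|\big).
    \end{equation}
    Hence $u_n:=\max_i\|U_{n,i}-Y_{n-1}\|\le g_{n-1}+C(\sqrt d\,x_n+d^{3/2}y_n)$, and
    \begin{equation}\label{eq:u}
        \tn u\le Cd^{7/2}(1+\tau)\kappa\sqrt\ell\,\tn\eta.
    \end{equation}

    \emph{Step 4: counting singular values.}
    Fix $\nu$. Put $\sigma_n=\sigma^\nu(Y_n^{\nu-1})$ and $\sigma_n'=\sigma^\nu(\cS_{\nu-1}\circ\dots\circ\cS_1(Y_{n-1}))$. Nonexpansiveness gives $\|\sigma_n-\sigma_n'\|\le u_n$, and \eqref{eq:monotone} gives
    \[
        \sigma_n'\le\sigma^\nu(Y_{n-1})\le\sigma^\nu(Y_{n-1}^\nu)=(\sigma_{n-1}-\alpha)_+.
    \]
    Thus Lemma~\ref{lem:queue} applies with $\xi_n=(\sigma_n-\sigma_n')_+$. Here $\|\zeta_n\|=\|\cC_\nu(Y_n^{\nu-1})\|$ and $h\|\sigma_n\|\le y_n$. With \eqref{eq:y}, \eqref{eq:g} and \eqref{eq:u} we find
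    \begin{equation}\label{eq:zeta}
        \tn\zeta+\tn g\le Cd^{7/2}(1+\tau)\kappa^2\sqrt\ell\,\tn\eta.
    \end{equation}
    Finally, by \eqref{eq:monotone} and \eqref{eq:g},
    \[
        \alpha\sqrt{\rank_\nu X_n}\le\alpha\sqrt{\rank_\nu Z_n^\nu}\le\|\cC_\nu(Z_n^{\nu-1})\|\le\|\zeta_n\|+g_n.
    \]
    The two choices in \eqref{eq:norms} now give \eqref{eq:pointwise} and \eqref{eq:average} at the arbitrary index $n_*$.
\end{proof}

Taking $W_n=X(t_n)$ and $\gamma=0$ gives the statement announced in the introduction.

\begin{corollary}[Accuracy and rank]\label{cor:main}
    Assume \eqref{eq:A1} and \eqref{eq:A2}, and let $h\le h_0$, $Nh\le T$ and $\alpha=h^{p+1}$. Suppose that $\rho(X(t_n))\le r$ for all $n$, where $r\ge1$, and that
    \[
        \|Z_0-X(0)\|,\quad\|Z_n-\Phi_n(X_{n-1})\|,\quad\|X(t_n)-\Phi_n(X(t_{n-1}))\|\ \le\ C_0\alpha .
    \]
    Then, with $C_1$ depending only on $a_0$, $L$, $s$, $d$, $T$ and $C_0$,
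    \[
        \|X_n-X(t_n)\|\le C_1\sqrt r\,h^p,\qquad\rank X_n\le C_1r\ell^3,\qquad\frac1{N+1}\sum_{n=0}^N\rank_\nu X_n\le C_1r\ell.
    \]
\end{corollary}

\begin{remark}\label{rem:order}
    The exact solution satisfies \eqref{eq:stages} up to defects of size $Ch^{s+1}\max\|X^{(s+1)}\|$. By \eqref{eq:perturb}, the stages of the step from $X(t_{n-1})$ are equally close to $X(t_{n,i})$. The assumption on the local error therefore holds with $p=s$ whenever this time derivative is bounded, regardless of stiffness.
\end{remark}

\begin{remark}
    If $\mu<0$, choose $0<\gamma<\min(1,-\mu)$. Then $\tau\le h+1/|\mu+\gamma|$ for every $N$. The bound \eqref{eq:pointwise} holds for all time, and it forgets earlier large ranks exponentially fast. This is the case for the implicit Euler method with strictly dissipative $F$.
\end{remark}

\begin{remark}
    The choice $D_k=0$ gives all Lipschitz continuous $F$. The theorem then applies to the SDC-mBUG method of \cite{LJC}, with its last truncation replaced by $\cS$, whenever that method and the Radau method have local errors $\mathcal O(\alpha)$. We make no claim about the accuracy of its Galerkin solves in the stiff case.
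\end{remark}

\subsection{Ranks inside the implicit solver}\label{sec:solver}

Theorem~\ref{thm:main} concerns the time levels. Its proof also shows that the stages are compressible, and this leads to a complete method for linear matrix equations. Let $d=2$, $q=1$ and
\begin{equation}\label{eq:linear}
    F(X,t)=\mathcal L(t)X+G(t),\qquad\mathcal L(t)X=\sum_{j=1}^{s_0}A_j(t)XB_j(t)^\top=-\nabla^\top a(t)\nabla X+\mathcal R(t)X.
\end{equation}
We require \eqref{eq:A2} for both $\mathcal R(t)$ and its adjoint. In the discretizations above, this holds when the velocity is also Lipschitz. The solver alternates a contractive iteration with recompression, as in \cite{BD}.

\begin{theorem}[Intermediate ranks]\label{thm:solver}
    Let $F$ be as in \eqref{eq:linear}, with \eqref{eq:A1} for $a$ and \eqref{eq:A2} for $\mathcal R$ and $\mathcal R^\top$. Suppose that a number $r\ge1$ is given such that, on $[0,T]$,
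    \[
        \rho(X(t)),\ \rank G(t),\ \rank Z_0\le r,\qquad h^{s+1}\|X^{(s+1)}(t)\|,\ \|Z_0-X(0)\|\le\alpha\sqrt r.
    \]
    For $h\le h_0$ and $Nh\le T$, Algorithm~\ref{alg:soft} can be carried out with solver errors at most $\alpha\sqrt r$, using $C\big(\ell+\log(2+\max_t\|X(t)\|/\alpha)\big)$ preconditioned Richardson sweeps per step. All iterates and residuals have rank at most
    \[
        r\,J^{C\log\ell},\qquad J=2+s_0\log(2+h\|\Lambda\|_{\rm op}).
    \]
    Here $h_0$ depends only on $a_0,L,s$, and $C$ depends only on these and on $T$.
\end{theorem}

\begin{proof}
    Write \eqref{eq:stages} as $\mathbf L\mathbf V=\mathbf B$, where
    \[
        (\mathbf L\mathbf V)_i=\omega_i\Big(\sum_j(\sA^{-1})_{ij}V_j-h\mathcal L(t_{n,i})V_i\Big),\qquad\mathbf B_i=\omega_i\big(v_iX_{n-1}+hG(t_{n,i})\big).
    \]
    Let $\mathcal P=I+h\Lambda$. The adjoint $a^\top$ also satisfies \eqref{eq:A1}. By \eqref{eq:coercive}, the one-sided Lipschitz bound and Lemma~\ref{lem:garding} with $M=0$, for every $\mathbf U$,
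    \[
        \langle\mathbf L^\top\mathbf U,\mathcal P\mathbf U\rangle\ge\sum_i\Big((1-Ch)\big(\|U_i\|^2+h\|\nabla U_i\|^2\big)+\frac{a_0\omega_i}4h^2\|\Lambda U_i\|^2\Big)\ge C^{-1}\|\mathcal P\mathbf U\|^2
    \]
    if $h_0$ is small. By \eqref{eq:upper}, $\|\mathbf L^\top\mathbf U\|\le C\|\mathcal P\mathbf U\|$. Thus $\mathbf L^\top\mathcal P^{-1}$ and its adjoint $\mathcal P^{-1}\mathbf L$ are bounded and coercive in the Euclidean norm, uniformly in the mesh.

    Round the eigenvalues of $I+h\Lambda_1$ up to powers of $1+\vartheta$, and let $\Pi_j$ be the resulting spectral projections. The operator
    \[
        \mathcal Q=\sum_j\Pi_j\big((1+\vartheta)^j+h\Lambda_2\big)^{-1}
    \]
    satisfies $\|\mathcal Q\mathcal P-I\|_{\rm op}\le\vartheta$. For suitable constants $\theta,\vartheta>0$, the sweep $\mathbf U\mapsto\mathbf U+\theta\mathcal Q(\mathbf B-\mathbf L\mathbf U)$ therefore contracts with a factor $1-1/C$. The operator $\mathcal Q$ is a sum of at most $C\log(2+h\|\Lambda\|_{\rm op})$ Kronecker products. Hence one sweep multiplies a common bound on the ranks of the components of $\mathbf U$ and $\mathbf B$ by at most $CJ$.

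    Suppose that the steps before the $n$-th were solved to the stated accuracy. Apply the proof of Theorem~\ref{thm:main} with $W_j=X(t_j)$ and with the $n$-th step solved exactly. By Remark~\ref{rem:order}, $r_j\le Cr$. By \eqref{eq:pointwise} and \eqref{eq:zeta}, $X_{n-1}$ and $Y_{n-1}$ have rank at most $Cr\ell^3$. By \eqref{eq:u} and Remark~\ref{rem:order}, the exact stages satisfy
    \[
        \|V_i-X(t_{n,i})-Y_{n-1}\|\le C\alpha\sqrt{r\ell^3}.
    \]
    Thus $\mathbf V$ is within $\epsilon=C\alpha\sqrt{r\ell^3}$ of a vector of matrices of rank at most $k=\lceil Cr\ell^3\rceil$.

    Starting from zero, alternate a fixed number of sweeps, enough to divide the error by $4$, with the truncated SVD of each stage to rank $k$. By the best approximation property, such a cycle turns an error $e$ into at most $e/2+\epsilon$. By \eqref{eq:error}, the initial error is at most $C(\max_t\|X(t)\|+\alpha\sqrt r/h)$. The error therefore falls below $3\epsilon$ within the stated number of sweeps, with ranks at most $kJ^C$. Then $C\log\ell$ sweeps without truncation reduce it to $\alpha\sqrt r$. The ranks stay below $k(CJ)^{C\log\ell}$, which has the stated form after enlarging $C$.
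\end{proof}

On an $m\times m$ grid with $s_0$ fixed, the factor $J^{C\log\ell}$ is $(m/h)^{o(1)}$. In the periodic discretizations, $\mathcal Q$ is applied by one-dimensional Fourier transforms.

\section{Examples}\label{sec:examples}

The following examples mark the limits of Theorem~\ref{thm:main}. All use matrices and the implicit Euler method with exact solves. As in \cite{LJC}, hard or soft truncation with tolerance $\varepsilon$ uses the largest threshold for which the removed part has norm at most $\varepsilon$.

\begin{example}[Hard truncation for the heat equation]\label{ex:hard}
    Let $F(X,t)=-\Lambda X+G(t)$ on $[0,2\pi]^2$, with either discretization above. Let $h\le1/40$, $K=\lfloor(40h)^{-1/3}\rfloor$ and $m_1=m_2\ge K$. The one-dimensional Laplacian has orthonormal eigenvectors $\phi_j$ with eigenvalues $\lambda_j\le j^2$. Choose $\chi\in C_c^\infty(0,4)$ with
    \[
        \chi(1)=0.9,\quad\chi(2)=1.6,\quad\chi(3)=0,\qquad\chi'(i)=\chi(i)-\chi(i-1)\quad(i=1,2,3).
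    \]
    Given $\varepsilon>0$, put
    \[
        X(t)=\varepsilon\sum_{j=1}^K\chi\big(t/h-4(j-1)\big)\phi_j\phi_j^\top,\qquad G=X'+\Lambda X.
    \]
    The solution and the source have rank at most one at all times. The untruncated scheme is exact, so $Z_n=X(t_n)+(I+h\Lambda)^{-1}(X_{n-1}-X(t_{n-1}))$. In mode $j$ the resolvent is a factor $\theta_j\le1$ with $\theta_j^{4K}\ge e^{-8hK^3}>0.8$.

    Apply hard truncation with tolerance $\varepsilon$, or with fixed threshold $\varepsilon$. The first two nonzero coefficients of $Z_n$ in mode $j$ are $0.9\varepsilon$ and $(1.6-0.9\theta_j)\varepsilon$. Each is the only nonzero singular value below $\varepsilon$ at its step, and is discarded. The following coefficients are $-1.6\theta_j^i\varepsilon$, $i=1,2,\dots$. They exceed $\varepsilon$ in modulus up to step $4K$, and are kept. Hence
    \[
        \rank X_{4K}=\lfloor(40h)^{-1/3}\rfloor,\qquad t_{4K}\le1.
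    \]
    For the same data and $\alpha=\varepsilon$, Theorem~\ref{thm:main} bounds the rank under soft truncation by $C\ell^3$.
\end{example}

\begin{example}[Soft truncation driven by a tolerance]\label{ex:tolerance}
    For matrices of size $k+1$, let $W=\diag(w,0,\dots,0)$ with $w$ large, and
    \[
        F(X)=k^{-1/2}(w-X_{11})\diag(0,1,\dots,1).
    \]
    Then $F$ has Lipschitz constant $1$, and $W$ is a stationary solution. Start from $X_0=W$, use soft truncation with tolerance $\varepsilon$, and put $x_n=h(w-(X_n)_{11})/\varepsilon$. As long as $X_n$ has rank one, $Z_{n+1}$ has one large singular value and $k$ singular values $\varepsilon x_n/\sqrt k$. Either all of them survive, or $x_n<1$ and the threshold is $\varepsilon\sqrt{1-x_n^2}$. In the second case $x_{n+1}=x_n+h\sqrt{1-x_n^2}$. If also $x_{n+1}<1$, this gives $\sqrt{1-x_n}-\sqrt{1-x_{n+1}}\ge h/2$. The rank therefore jumps to $k+1$ within $2/h+2$ steps, however large $k$ is.
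\end{example}

\begin{example}[One logarithm is necessary]\label{ex:log}
    This construction is in the spirit of the cup games of \cite{DS}. Let $N=2^J-2$ and $h=1/N$. Split the indices $0,\dots,N$ into consecutive blocks of lengths $2^{J-1},\dots,2,1$. On the $j$-th block let $W_n=w\Pi_j$, where $w>2^J\alpha$ and the $\Pi_j$ are mutually orthogonal projections of rank $r$. Take $Z_0=W_0$ and $F(X,t)=G(t)$ with $hG(t_n)=W_n-W_{n-1}$. Then $r_n=r$ for all $n$.

    During a block of length $2^l$, Algorithm~\ref{alg:soft} accumulates the error $-2^l\alpha\Pi_j$. Only $2^l-1$ steps remain after that block, and each removes $\alpha$. Hence $\rank X_N=r\log_2(N+2)$.
\end{example}

\begin{example}[Dissipativity is not enough]\label{ex:dissipative}
    Let $W$ be as in Example~\ref{ex:tolerance}, $\theta=1/(2k)$ and $V=\diag(1,\theta,\dots,\theta)$. Let $\Pi$ be the orthogonal projection onto the line spanned by $V$, and $F(X)=-\omega(I-\Pi)(X-W)$ with $\omega>0$. This is a convex gradient flow with the stationary rank-one solution $W$.

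    Run Algorithm~\ref{alg:soft} from $Z_0=W$, with $N=5k+1$ and $h=1/N$. In the limit $\omega\to\infty$ we have $Z_n=W-x_nV$, where $x_0=0$ and
    \[
        x_{n+1}=\frac{x_n+\alpha+k\theta(\theta x_n-\alpha)_+}{1+k\theta^2}\ge x_n+\frac{2\alpha}5.
    \]
    Thus $\theta x_N>\alpha$, and $\rank X_N=k+1>1/(5h)$. By continuity, the same holds for large finite $\omega$. Some structure of the stiff term, such as \eqref{eq:A1}, is therefore needed.
\end{example}

\section{Conclusions and future work}\label{sec:conclusions}

For uniformly parabolic equations satisfying \eqref{eq:A1} and \eqref{eq:A2}, soft thresholding at a fixed level after accurately solved Radau steps keeps the numerical rank within logarithmic factors of the rank of the solution at that level. The bound is independent of the mesh and holds in the tree-based tensor formats. The truncated SVD has no such bound even for the heat equation. Within this class of equations, this gives a rigorous counterpart to the advantage of soft truncation reported in \cite{LJC}.

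Several questions remain. The constants deteriorate as $a_0\to0$, so we obtain no mesh-independent bound for pure rotation. We have verified \eqref{eq:A1} only for periodic finite difference and Fourier--Galerkin discretizations. The best exponent of $\ell$ in \eqref{eq:pointwise} lies between one and three. Finally, we control the ranks inside the implicit solver only for linear matrix equations, and a tensor version of Theorem~\ref{thm:solver} with polynomial dependence on $d$ is open.

\end{document}
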